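# Primal and dual value iteration for incentive problems: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messner, Pavoni and Sleet showed that, for a class of semicontinuous, concave-like incentive problems, value iteration from a suitable coercive upper bound converges whether the state is a utility promise or a Pareto weight. We prove their theorem using nested compact sets and the derivative of a quadratic penalty. No duality, biconjugation or epi-continuity theorem is needed, and two of the original hypotheses are dropped.

*JEL classification:* C61, D82, D86

*Keywords:* Dynamic contracts; Value iteration; Duality; Penalty functions

## 1. Introduction

Models of limited commitment and private information lead to optimization problems whose constraints involve future payoffs. Two state variables are commonly used to make them recursive. A utility promise gives a primal Bellman operator $\mathscr B$, and a Pareto weight gives a dual operator $\mathscr D$. The main result of Messner, Pavoni and Sleet (2012, Theorem 3), henceforth MPS, is that iteration of each operator converges to the corresponding true value function. It assumes finitely many shocks, a principal at least as patient as the agent, and conditions of semicontinuity, level boundedness and concavity. The primal iteration starts from a concave, upper semicontinuous, coercive upper bound that $\mathscr B$ maps downwards, and the dual iteration starts from its conjugate. Actions and payoffs may be unbounded, and optimal multipliers need not exist.

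The original proof passes through ten auxiliary results. It introduces a third Bellman operator, equates it with $\mathscr B$ by a strong duality theorem, and factors it into $\mathscr D$ and two conjugations. The biconjugate theorem cancels adjacent conjugations, once a separate induction has shown that the dual iterates are convex, finite and bounded below. The limit is then transferred by the theorem that conjugation is continuous under epi-convergence.

Our proof needs none of these steps. With $D(W)(s,\mu)=\sup_x\{W(s,x)+\mu x\}$, we show directly that

$$\mathscr D D(W)=D\mathscr B(W)$$

for each primal iterate $W$. To do so, we penalize violations of the incentive constraints quadratically and read off nearly optimal multipliers from the penalized maximizers. The dual iterates then inherit everything from the primal ones.

The argument rests on one elementary fact: maximization commutes with decreasing limits of functions that have compact upper level sets. This fact takes the Bellman equation to the limit, removes the penalty, and transfers convergence from promises to weights. The proof also shows that two hypotheses of MPS are unnecessary. These are the lower bound on the dual current payoff and the finiteness of the initial function at the zero promise.

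Section 2 illustrates the penalty and Section 3 sets up the model. Sections 4 and 5 treat the primal and dual iterations, and Section 6 covers vector promises. Proofs are collected in the appendices.

*Literature.* Promises were used as states by Spear and Srivastava (1987) and Abreu et al. (1990), and multipliers by Marcet and Marimon (2019). Pavoni et al. (2018) give conditions under which a dual Bellman operator is a contraction. Bloise and Siconolfi (2022) develop a Negishi method and compare it with the dual approach. Shen et al. (2025) relate dual recursions to lotteries in non-convex problems with finitely many actions and bounded payoffs. These later papers work under different hypotheses. The only earlier proof we know of the theorem considered here is that of MPS.

Our tools are classical. The use of compactness to interchange optimization and monotone limits goes back at least to Schäl (1975) and Bertsekas (1977). Our primal argument keeps the outline of MPS's Theorems 1 and 2, which is also that of Abreu et al. (1990): take a decreasing limit, then build a plan from its maximizers. The regrouping of the Lagrangian that produces $\mathscr D$ is taken from MPS, and the identity displayed above is implicit in their Propositions 3 and 7. Extracting multipliers from a quadratic penalty is a device of Beltrami (1969) and McShane (1973); Bertsekas et al. (2006) use it for convex programs. Our contribution is to apply this device with a bound on the promise, so that it replaces the conjugate duality theory in the original proof.

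## 2. An example

The following problem shows what the dual argument must accommodate.

**Example 1** *(No optimal multiplier).* There is a single shock. An action $y\in\mathbb R$ pays $-|y|$ to the principal and $y$ to the agent, and the constraint in each period is $-y^2\ge0$. With weight $2$ on the agent, the one-period problem is to maximize $2y-|y|$ subject to this constraint. Its value is $0$. The Lagrangian has supremum

$$\sup_y\{2y-|y|-\eta y^2\}=\frac1{4\eta}.$$

This is infinite at $\eta=0$, and no $\eta$ attains the infimum $0$.

Now subtract $k$ times the squared violation and maximize $2y-|y|-ky^4$. The maximizer is $y_k=(4k)^{-1/3}$. Let $\eta_k=2ky_k^2$ be the marginal penalty there. Then $y_k$ also maximizes the Lagrangian at $\eta_k$, with value $y_k/2\to0$. Thus the penalty produces a minimizing sequence of multipliers. Appendix B repeats this calculation in general.

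## 3. A framework for incentive problems

We use the setting of MPS's Theorem 3, which they call Case 1. Shocks lie in a finite set $\mathbb S$ and follow a Markov matrix $Q$ with positive entries. At shock $s$, actions lie in a non-empty set $C(s)\subset\mathbb R^d$. The principal's payoff $f$, the agent's payoff $u$ and the constraint functions $u^1,\dots,u^M$ are real-valued on $\operatorname{Graph}C$. The discount factors of the principal and the agent are $\beta\in(0,1)$ and $\delta\in[0,\beta]$. Properties of a function of $(s,\cdot)$ are understood to hold for each $s$.

**Definition 1.** A function $g:Z\to[-\infty,\infty)$ on a subset of a Euclidean space is *sup-compact* if $\{g\ge c\}$ is compact for every real $c$.

Such a function is upper semicontinuous, and it attains a finite maximum unless it is identically $-\infty$. Its restriction to a relatively closed subset of $Z$ is again sup-compact.

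**Assumption 1.** $f$ is sup-compact, $u$ is continuous and each $u^m$ is upper semicontinuous.

A *plan* $y^\infty$ assigns an action $y_t(s^t)\in C(s_t)$ to each history $s^t=(s_1,\dots,s_t)$. Its continuation after $s^t$ is written $y_{t+1}^\infty(s^t)$. Lifetime payoffs are

$$F(s,y^\infty)=\sum_{t\ge1}\beta^{t-1}E[f(s_t,y_t)\mid s_0=s],\qquad U(s',y^\infty)=\sum_{t\ge1}\delta^{t-1}E[u(s_t,y_t)\mid s_1=s'].$$

Since $f$ is bounded above, $F$ is well defined in $[-\infty,\infty)$ and bounded above. Let $\Omega_0$ consist of the plans for which all the series $U$, for the plan and for each of its continuations, converge in $\mathbb R$. Put $\bar U(s,y^\infty)=\sum_{s'}Q(s,s')U(s',y^\infty)$.

Given real weights $q^m_{s'}$, a plan in $\Omega_0$ is *incentive-feasible* if, for all $t$, $s^{t-1}$ and $m$,

$$\sum_{s'}\Big[u^m\big(s',y_t(s^{t-1},s')\big)+\delta q^m_{s'}\,\bar U\big(s',y_{t+1}^\infty(s^{t-1},s')\big)\Big]\ge0.\tag{1}$$

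Let $\Omega_1$ be the set of these plans, and let $\Omega_1(s,x)=\{y^\infty\in\Omega_1:\bar U(s,y^\infty)=x\}$. With $\sup\emptyset=-\infty$, the value of the promise $x$ is

$$W^*(s,x)=\sup_{\Omega_1(s,x)}F(s,y^\infty).$$

**Assumption 2.** $F(s,y^\infty)>-\infty$ for some $s\in\mathbb S$ and $y^\infty\in\Omega_1$.

Because $Q$ is positive, the same plan then has a finite payoff from every $s$.

## 4. Primal value iteration

A one-period choice $a=(y_{s'},x'_{s'})_{s'\in\mathbb S}$ specifies an action and a new promise for each shock. It lies in $A=\prod_{s'}(C(s')\times\mathbb R)$. For $W:\mathbb S\times\mathbb R\to[-\infty,\infty)$, define

$$\begin{aligned}
H_W(s,a)&=\sum_{s'}Q(s,s')\big[f(s',y_{s'})+\beta W(s',x'_{s'})\big],\\
X(s,a)&=\sum_{s'}Q(s,s')\big[u(s',y_{s'})+\delta x'_{s'}\big],\\
G^m(a)&=\sum_{s'}\big[u^m(s',y_{s'})+\delta q^m_{s'}x'_{s'}\big].
\end{aligned}$$

These are the principal's value, the utility delivered to the agent and the slack in constraint $m$. Write $G=(G^1,\dots,G^M)$. The Bellman operator is

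$$\mathscr B(W)(s,x)=\sup_{a\in\Gamma(s,x)}H_W(s,a),\qquad \Gamma(s,x)=\{a\in A: X(s,a)=x,\ G(a)\ge0\}.$$

It is monotone in $W$. Under Assumption 1, $\Gamma(s,x)$ is closed in $A$.

**Definition 2.** A function $W:\mathbb S\times\mathbb R\to[-\infty,\infty)$ is *sup-proper* if no $W(s,\cdot)$ is identically $-\infty$. The class of concave, upper semicontinuous, sup-proper functions is denoted $\mathscr C$. The function $W$ is *sup-coercive* if it is bounded above and $W(s,x)/|x|\to-\infty$ as $|x|\to\infty$. Equivalently, for every $k>0$ there is a real $c_k$ such that

$$W(s,x)\le c_k-k|x|\quad\text{for all }(s,x).\tag{2}$$

An upper semicontinuous, sup-coercive function is sup-compact, and it remains so when a linear function is added.

**Assumption 3.** Let $W\in\mathscr C$, $s\in\mathbb S$ and $\lambda\in(0,1)$. If $H_W(s,\cdot)$ is finite at $a^0$ and $a^1$, then some $a^\lambda\in A$ satisfies

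$$\begin{aligned}
X(s,a^\lambda)&=(1-\lambda)X(s,a^0)+\lambda X(s,a^1),\\
G(a^\lambda)&\ge(1-\lambda)G(a^0)+\lambda G(a^1),\\
H_W(s,a^\lambda)&\ge(1-\lambda)H_W(s,a^0)+\lambda H_W(s,a^1).
\end{aligned}$$

This is the concave-likeness condition of MPS. It does not require $A$ to be convex.

The first lemma is the compactness fact described in the introduction. The second allows us to apply it along the iteration.

**Lemma 1.** *If sup-compact functions $g_n$ on $Z$ decrease pointwise to $g$, then $\sup_Zg_n\downarrow\sup_Zg$. The last supremum is attained unless it is $-\infty$.*

**Lemma 2.** *Let Assumption 1 hold. If $W$ is sup-compact, then so are $H_W$ and $\mathscr B(W)$. If Assumption 3 holds and $W\in\mathscr C$, then $\mathscr B(W)$ is concave.*

Primal convergence itself does not need concavity.

**Proposition 1.** *Let Assumption 1 hold. Suppose $W_0$ is upper semicontinuous and sup-coercive, with $W_0\ge\mathscr B(W_0)\ge W^*$. Then the functions $W_n=\mathscr B^n(W_0)$ are sup-compact and decrease pointwise to $W^*$.*

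**Proofs.** Appendix A proves all three results. □

## 5. Dual value iteration

### 5.1. Relating the two operators

For a weight $\mu\in\mathbb R$ and multipliers $\eta\in\mathbb R^M_+$, the dual current payoff and the updated weight are

$$\nu_{s,s'}(\mu,\eta)=\sup_{y\in C(s')}\Big\{f(s',y)+\mu u(s',y)+\sum_m\frac{\eta^mu^m(s',y)}{Q(s,s')}\Big\},$$

$$\mu'_{s,s'}(\mu,\eta)=\frac\delta\beta\Big(\mu+\sum_m\frac{\eta^mq^m_{s'}}{Q(s,s')}\Big).$$

For $V:\mathbb S\times\mathbb R\to(-\infty,\infty]$, the dual operator is

$$\mathscr D(V)(s,\mu)=\inf_{\eta\ge0}\sum_{s'}Q(s,s')\Big[\nu_{s,s'}(\mu,\eta)+\beta V\big(s',\mu'_{s,s'}(\mu,\eta)\big)\Big].$$

Recall that $D(W)(s,\mu)=\sup_x\{W(s,x)+\mu x\}$. This is finite whenever $W$ is sup-proper and sup-coercive.

**Proposition 2.** *Let Assumptions 1 and 3 hold. Suppose $W\in\mathscr C$ is sup-compact and $\mathscr B(W)$ is sup-proper and sup-coercive. Then $\mathscr DD(W)=D\mathscr B(W)$.*

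**Proof.** Given in Appendix B. □

### 5.2. Convergence

**Definition 3.** A sequence $W_n$ *hypo-converges* to $W$ if, at every $(s,x)$:

1. $\limsup_nW_n(s,x_n)\le W(s,x)$ for all sequences $x_n\to x$;
2. $\liminf_nW_n(s,x_n)\ge W(s,x)$ for some sequence $x_n\to x$.

A sequence $V_n$ *epi-converges* to $V$ if $-V_n$ hypo-converges to $-V$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose $W_0\in\mathscr C$ is sup-coercive and $W_0\ge\mathscr B(W_0)\ge W^*$. Put $V_0=D(W_0)$ and $V^*=D(W^*)$. Then $\mathscr B^n(W_0)$ hypo-converges to $W^*$, and $\mathscr D^n(V_0)$ epi-converges to $V^*$. The function $V^*$ is real-valued and*

$$V^*(s,\mu)=\sup_{y^\infty\in\Omega_1}\Big\{F(s,y^\infty)+\mu\sum_{s'}Q(s,s')U(s',y^\infty)\Big\}.\tag{3}$$

**Proof.** Given in Appendix C. □

**Remark 1.** Theorem 1 contains Theorem 3 of MPS. Their Assumption 5, which is part of their Assumption 5′, implies our Assumption 1. Their Assumption 4 implies our Assumption 2; a small difference in the definition of $\Omega_0$ is settled in Section 6.

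Their Assumption 6 asks for concave-likeness of the function that equals $H_W(s,a)$ when $X(s,a)=x$ and $G(a)\ge p$, and equals $-\infty$ otherwise. (Their display prints $\widetilde\Gamma\neq\emptyset$ where the accompanying text requires $a\in\widetilde\Gamma$.) Taking $(x^i,p^i)=(X(s,a^i),G(a^i))$ gives our Assumption 3.

They also require that $\sum_{s'}Q(s,s')\nu_{s,s'}$ be bounded below and that $W_0(s,0)>-\infty$. We use neither condition.

## 6. Extensions and variations

*Vector promises.* MPS also describe a Case 2, in which the term $q^m_{s'}\bar U(s',\cdot)$ in (1) is replaced by $\sum_{s''}q^m_{s',s''}U(s'',\cdot)$. A promise is then a vector $x\in\mathbb R^{\mathbb S}$, and $\Omega_1(s,x)$ requires $U(s',y^\infty)=x_{s'}$ for all $s'$. The one-period functions become

$$X(s,a)_{s'}=u(s',y_{s'})+\delta\sum_{s''}Q(s',s'')x'_{s',s''},\qquad G^m(a)=\sum_{s'}\Big[u^m(s',y_{s'})+\delta\sum_{s''}q^m_{s',s''}x'_{s',s''}\Big].$$

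At shock $s$, read $\mu x$ as $\sum_{s'}Q(s,s')\mu_{s'}x_{s'}$ and $|x|$ as $\sum_{s'}Q(s,s')|x_{s'}|$. In $\nu_{s,s'}$ use $\mu_{s'}$ in place of $\mu$, and give the updated weight the components

$$\frac\delta\beta\Big(\mu_{s'}+\sum_m\frac{\eta^mq^m_{s',s''}}{Q(s,s')Q(s',s'')}\Big),\qquad s''\in\mathbb S.$$

With these readings Theorem 1 holds under the same assumptions, with weight $\mu_{s'}$ on the $s'$ term of (3). The Lagrangian regroups as in Appendix B, and only one other step changes. In Appendix A, $U_T$ becomes the vector of partial sums conditional on $s_1$, and

$$x_{s'}-U_{T,s'}=\delta^TE\big[(x_{T+1})_{s_{T+1}}\mid s_1=s'\big].$$

This still gives $|x-U_T|\le\delta^TE|x_{T+1}|$, which is all that inequality (5) requires.

*The set of plans.* MPS write the convergence requirement in $\Omega_0$ for the plan alone, although their proofs also use it for continuations. Under Assumptions 1 and 3 the distinction is immaterial, because every plan with $F>-\infty$ satisfies both versions.

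To see this, let $W$ be $0$ at $x=0$ and $-\infty$ elsewhere. Fix $s$ and put $\varphi(x)=\sup\{H_W(s,a):X(s,a)=x\}$. Lemma 2, applied with $G=0$, shows that $\varphi$ is concave and sup-compact. Let $x_0$ maximize it, and choose $\rho>0$ so that $\varphi\le\varphi(x_0)-1$ at distance $\rho$ from $x_0$. Concavity gives

$$\varphi(x)\le\varphi(x_0)+1-|x-x_0|/\rho\quad\text{for all }x.$$

In the inequality $H_W(s,a)\le\varphi(X(s,a))$, set $x'=0$ and vary one $y_{s'}$ at a time. This yields $f\le c-|u|/\rho$ for a constant $c$. Hence $F>-\infty$ implies $\sum_t\beta^{t-1}E|u(s_t,y_t)|<\infty$. Since $\delta\le\beta$ and all histories have positive probability, the series $U$ converge absolutely for the plan and for every continuation. Plans with $F=-\infty$ affect neither $W^*$ nor (3).

## 7. Conclusion

Under the hypotheses of Theorem 1, the dual iteration is the image under $D$ of a decreasing primal iteration. Compactness gives the limits, and coercivity ensures that promises are kept. Concavity serves only to turn penalized maximizers into maximizers of the Lagrangian.

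## Appendix A. Proofs from Section 4

**Proof of Lemma 1.** Let $c=\lim_n(\sup_Z g_n)$, so that $\sup_Z g\le c<\infty$. If $c=-\infty$, we are done. Otherwise the sets $\{g_n\ge c\}$ are non-empty, compact and nested. They have a common point, and $g\ge c$ at that point. □

**Proof of Lemma 2.** The function $H_W(s,\cdot)$ is a positive combination of sup-compact functions, one for each coordinate $y_{s'}$ or $x'_{s'}$. It is therefore upper semicontinuous. Every summand is bounded above, so on $\{H_W(s,\cdot)\ge c\}$ every summand is also bounded below. This confines each coordinate to a compact set, so $H_W$ is sup-compact.

It follows that the supremum defining $\mathscr B(W)(s,x)$ is attained unless it is $-\infty$. Thus $\{\mathscr B(W)(s,\cdot)\ge c\}$ is the image of the compact set $\{H_W(s,\cdot)\ge c,\ G\ge0\}$ under the continuous map $X(s,\cdot)$, and is compact.

For concavity, take $a^i\in\Gamma(s,x^i)$ with finite values. Assumption 3 gives $a^\lambda\in\Gamma(s,(1-\lambda)x^0+\lambda x^1)$ whose value is at least the corresponding average. Now take suprema over $a^0$ and $a^1$. □

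**Proof of Proposition 1.** Given $y^\infty\in\Omega_1(s,x)$, form the choice $a$ with $y_{s'}=y_1(s')$ and $x'_{s'}=\bar U(s',y_2^\infty(s'))$. Then $a\in\Gamma(s,x)$ and $y_2^\infty(s')\in\Omega_1(s',x'_{s'})$, so $F(s,y^\infty)\le H_{W^*}(s,a)$. Hence $W^*\le\mathscr B(W^*)$. By monotonicity of $\mathscr B$, the $W_n$ therefore decrease to a limit $W_\infty\ge W^*$. They are sup-compact by Lemma 2.

For the reverse inequality, suppose $W_\infty(s,x)>-\infty$. Lemma 1, applied to $H_{W_n}(s,\cdot)$ on $\Gamma(s,x)$, gives $a\in\Gamma(s,x)$ with $H_{W_\infty}(s,a)=W_\infty(s,x)$. Since $\beta Q(s,s')>0$, each $W_\infty(s',x'_{s'})$ is finite, and the selection can be repeated. This produces a plan $y^\infty$ and promises $x_{t+1}(s^t)$.

Let $F_T$ and $U_T$ be the expected discounted payoffs of the principal and the agent over the first $T$ periods, given $s_0=s$. By construction,

$$W_\infty(s,x)=F_T+\beta^TE\,W_\infty(s_T,x_{T+1}),\qquad x=U_T+\delta^TE\,x_{T+1}.\tag{4}$$

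Since $W_\infty\le W_0$, the bound (2) holds for $W_\infty$. Together with (4) and $\delta\le\beta$, it gives

$$W_\infty(s,x)+k|x-U_T|\le F_T+\beta^Tc_k\qquad\text{for all }k>0.\tag{5}$$

Letting $T\to\infty$,

$$W_\infty(s,x)+k\limsup_T|x-U_T|\le F(s,y^\infty)<\infty.$$

As $k$ is arbitrary, we obtain both $U_T\to x$ and $F(s,y^\infty)\ge W_\infty(s,x)$.

The same argument applies after every history $s^t$, so the agent's continuation payoff there converges to $x_{t+1}(s^t)$. In particular, the series $U(s_t,y_t^\infty(s^{t-1}))$ converges to $u(s_t,y_t(s^t))+\delta x_{t+1}(s^t)$, and $y^\infty\in\Omega_0$. The inequalities $G\ge0$ along the plan are now exactly (1). Hence $y^\infty\in\Omega_1(s,x)$, and $W^*(s,x)\ge F(s,y^\infty)\ge W_\infty(s,x)$. □

## Appendix B. Proof of Proposition 2

Fix $(s,\mu)$, suppress $s$ in $H_W$ and $X$, and put $h=H_W+\mu X$. By the definitions,

$$v:=D\mathscr B(W)(s,\mu)=\sup\{h(a):a\in A,\ G(a)\ge0\},$$

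and $v$ is finite.

The Lagrangian $h+\eta\cdot G$ is a sum of functions of the separate coordinates of $a$. The terms in $y_{s'}$ have supremum $Q(s,s')\nu_{s,s'}(\mu,\eta)$. The terms in $x'_{s'}$ are $\beta Q(s,s')[W(s',x'_{s'})+\mu'_{s,s'}(\mu,\eta)x'_{s'}]$. Maximizing coordinate by coordinate gives

$$\mathscr DD(W)(s,\mu)=\inf_{\eta\ge0}\ \sup_A\,(h+\eta\cdot G).\tag{6}$$

This is at least $v$, because $\eta\cdot G\ge0$ wherever $G\ge0$. It remains to find multipliers whose values approach $v$.

*Penalization.* By coercivity, choose $R>0$ such that $\mathscr B(W)(s,x)+\mu x\le v-1$ whenever $|x|\ge R$. Then $h\le v-1$ on $\{G\ge0,\ |X|\ge R\}$. For $p\in\mathbb R^M$, let $p^-$ have components $\max\{-p^m,0\}$. Using the Euclidean norm, define

$$g_k=h-k\|G^-\|^2\quad\text{on}\quad Z=\{a\in A:|X(a)|\le R\}.$$

The set $Z$ is closed in $A$. On it, $g_k$ is upper semicontinuous and at most $H_W$ plus a constant, so $g_k$ is sup-compact by Lemma 2. As $k\to\infty$, $g_k$ decreases to $h$ where $G\ge0$ and to $-\infty$ elsewhere. Lemma 1, applied on $Z$ and on $\{|X|=R\}$, gives

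$$\max_Zg_k\downarrow v,\qquad \lim_k\Big(\sup_{|X|=R}g_k\Big)\le v-1.$$

For large $k$, a maximizer $a_k$ of $g_k$ on $Z$ therefore satisfies $|X(a_k)|<R$.

*Multipliers.* Fix such a $k$ and put $\eta_k=2k\,G(a_k)^-\ge0$. Take any $a\in A$ with $h(a)>-\infty$, and apply Assumption 3 to $a^0=a_k$ and $a^1=a$. For small $\lambda>0$ the resulting $a^\lambda$ lies in $Z$. Since $\|p^-\|^2$ is non-increasing in each component of $p$,

$$g_k(a_k)\ge g_k(a^\lambda)\ge(1-\lambda)h(a_k)+\lambda h(a)-k\big\|\big((1-\lambda)G(a_k)+\lambda G(a)\big)^-\big\|^2.$$

The right side equals $g_k(a_k)$ at $\lambda=0$, so its derivative there is at most zero. The gradient of $\|p^-\|^2$ is $-2p^-$, and hence

$$h(a)+\eta_k\cdot G(a)\le h(a_k)+\eta_k\cdot G(a_k)=h(a_k)-2k\|G(a_k)^-\|^2\le g_k(a_k).$$

Thus $\sup_A(h+\eta_k\cdot G)\le g_k(a_k)\to v$, and (6) equals $v$. □

## Appendix C. Proof of Theorem 1

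By Proposition 1, the functions $W_n=\mathscr B^n(W_0)$ are sup-compact and decrease to $W^*$. By Assumption 2, $W^*$ is sup-proper. Since $W^*\le W_n\le W_0$, all these functions are sup-proper and sup-coercive. In particular, $V^*$ is real-valued. Formula (3) holds because $\Omega_1$ is the union of the sets $\Omega_1(s,x)$ over $x\in\mathbb R$.

Lemma 2 gives $W_n\in\mathscr C$ by induction. Proposition 2 then gives $V_n:=\mathscr D^n(V_0)=D(W_n)$. Applying Lemma 1 to the functions $x\mapsto W_n(s,x)+\mu x$, we obtain $V_n\downarrow V^*$.

Constant sequences now verify condition 2 of Definition 3 for both iterations. For condition 1, let $x_n\to x$ and $\mu_n\to\mu$. Each $W_j$ is upper semicontinuous, so

$$\limsup_nW_n(s,x_n)\le\inf_j\limsup_nW_j(s,x_n)\le\inf_jW_j(s,x)=W^*(s,x).$$

The function $V^*$ is lower semicontinuous, being a supremum of affine functions, so

$$\liminf_nV_n(s,\mu_n)\ge\liminf_nV^*(s,\mu_n)\ge V^*(s,\mu).\qquad\square$$
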